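# Exactness of SOS relaxations for the nearest GCDs

Claude

*Autonomous unpublished manuscript*

**Abstract** The smallest perturbation that gives $k\ge2$ monic complex polynomials of degree $m$ a common root is found by minimizing a rational function. We ask when the sum of squares (SOS) relaxation of this problem is exact for all data. It is exact for all data and all Hermitian norms if and only if $m\le3$. When $m\ge5$, or $m=4$ and $k\ge3$, it fails on a nonempty open set of data for every Hermitian norm. In those cases, so does each fixed order of the usual SOS hierarchies, and so does every semidefinite relaxation of the moment problem with constraints independent of the data. Two quartics with the coefficient norm remain undecided. As an application, the polynomials of degree at most $d$ that are nonnegative on the 2-sphere have no semidefinite representation when $d\ge4$.

**Keywords** Greatest common divisor · Rational function · Sum of squares (SOS) · Exactness · Spectrahedral shadow

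## 1 Introduction

Let $p_1,\dots,p_k$, with $k\ge2$, be monic complex polynomials of degree $m$. Consider the nearest GCD problem

$$r^*=\min_{z\in\mathbb C,\ \deg\Delta_l<m}\ \sum_{l=1}^k\|\Delta_l\|^2\qquad s.t.\quad p_l(z)+\Delta_l(z)=0,\quad l=1,\dots,k.\tag{1.1}$$

Here a *norm* always comes from a Hermitian inner product on the polynomials of degree less than $m$. Let $d_0,\dots,d_{m-1}$ be an orthonormal basis, and put

$$f(z)=\sum_{l=1}^k|p_l(z)|^2,\qquad g(z)=\sum_{j=0}^{m-1}|d_j(z)|^2 .$$

The function $g$ is positive and does not depend on the basis. The *coefficient norm* corresponds to $d_j=z^j$. By the Cauchy–Schwarz inequality, the best perturbation for a fixed $z$ is

$$\Delta_l=-\frac{p_l(z)}{g(z)}\sum_j\overline{d_j(z)}\,d_j .\tag{1.2}$$

So $r^*$ is the minimum of $r=f/g$ over $\mathbb C$, as in Karmarkar and Lakshman [9]. It is attained because $r(z)\to\infty$ as $|z|\to\infty$.

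Nie, Demmel and Gu [12] proposed computing $r^*$, for two polynomials and the coefficient norm, by the relaxation

$$r^*_{\rm sos}=\sup\{\gamma:\ f-\gamma g\text{ is SOS in }\mathbb R[x,y]\},\qquad z=x+iy.\tag{1.3}$$

See [8] for general rational functions and [11] for further GCD problems. The relaxation is *exact* if $r^*_{\rm sos}=r^*$. It is exact in the three GCD examples of [12], which have degrees 2, 3 and 3. Is it always exact?

The existence of nonnegative polynomials that are not SOS does not settle this. The denominator $g$ is prescribed, and for $\gamma\ge0$ the Hermitian coefficient matrix of $f-\gamma g$ has at most $k$ positive eigenvalues. Our answer is summarized in the following table, where "fails" means that $r^*_{\rm sos}<r^*$ on a nonempty open set of data.

| | $m\le3$ | $m=4$ | $m\ge5$ |
|---|---|---|---|
| $k=2$ | always exact | fails for some norm | fails for every norm |
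| $k\ge3$ | always exact | fails for every norm | fails for every norm |

The failure is not special to (1.3). It persists when the squares are taken from any fixed finite-dimensional space of semialgebraic functions. In particular, no fixed order of Lasserre's hierarchy [10] solves (1.1) for all pairs of quintics. For the coefficient norm, the only case we do not decide is $(k,m)=(2,4)$.

We know of no earlier instance of (1.1) for which (1.3) was proved inexact. Cifuentes [2] showed that a different relaxation, applicable to approximate GCDs, is exact at low noise under a regularity assumption. Our positive result is an application of known facts about Hermitian polynomials of bidegree $(3,3)$; see Hildebrand [7] and, in dual form, Eckert et al. [3]. Tura et al. [16] showed, again in dual form, that the bihomogeneous SOS property fails in bidegree $(4,4)$. That statement does not prescribe $g$ or the number of positive eigenvalues.

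To pass from polynomial squares to general semidefinite relaxations, we use the rescaling method of Scheiderer [14] and Fawzi [4]. The new ingredients are non-SOS sextics with few positive Hermitian squares, and their realization as local limits of nearest GCD problems.

We identify $\mathbb C$ with $\mathbb R^2$, and write $\mathbb R[x,y]_d$ for the real polynomials of degree at most $d$. A polynomial has *bidegree* $(a,b)$ if its degree is at most $a$ in $z$ and at most $b$ in $\bar z$. A real-valued polynomial $F$ of bidegree $(m,m)$ equals $v(z)^*H_Fv(z)$ for a unique Hermitian matrix $H_F$, where $v(z)=(1,z,\dots,z^m)^T$. The *inertia* of $F$ is the pair of numbers of positive and negative eigenvalues of $H_F$.

Section 2 treats $m\le3$, and Section 3 constructs the sextics. Section 4 proves the negative results, and Section 5 states what remains open.

## 2 Exactness in low degree

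The next theorem also follows from [7, Corollary 3.4]. We give a short proof from Hilbert's theorem [6] that nonnegative bivariate polynomials of degree at most four are SOS.

**Theorem 2.1** *If $m\le3$, then $f-r^*g$ is SOS for every $k$, every norm and all data. Hence $r^*_{\rm sos}=r^*$.*

*Proof* The polynomial $F=f-r^*g$ is nonnegative and has bidegree $(3,3)$. It vanishes, together with its gradient, at a minimizer $z^*$ of $r$. Therefore

$$G(w)=|w|^6F(z^*+1/w)$$

is a nonnegative polynomial of bidegree $(3,3)$ and total degree at most four. By Hilbert's theorem, $G=\sum_{j=1}^ns_j^2$, where we may take $n\ge2$ and

$$s_j=\alpha_jw^2+\bar\alpha_j\bar w^2+\ell_j$$

with $\ell_j$ real-valued of bidegree $(1,1)$.

The coefficient of $w^4$ gives $\sum\alpha_j^2=0$. So the vectors $\operatorname{Re}\alpha$ and $\operatorname{Im}\alpha$ are orthogonal and have equal length. After an orthogonal transformation of $(s_1,\dots,s_n)$, we have $\alpha=\lambda(1,-i,0,\dots,0)$ with $\lambda\ge0$. Then $s_1+is_2$ has no $\bar w^2$ term. Thus $G=\sum|t_j|^2$ with every $t_j$ of bidegree $(2,1)$, and

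$$F(z^*+w)=\sum_j\big|w^2\bar w\,t_j(1/w)\big|^2 .$$

Each $w^2\bar w\,t_j(1/w)$ is a polynomial in $w,\bar w$. Taking real and imaginary parts shows that $F$ is SOS. □

## 3 Sextics with few positive squares

All our examples rest on one obstruction. It is a degenerate form of Hilbert's argument [6], in the spirit of Stengle's sextic [15].

**Lemma 3.1** *Let $S\in\mathbb R[x,y]_3$ and $\Psi\in\mathbb R[x,y]_2$. Assume that $\varphi(x)=S(x,0)$ is a cubic with three distinct real roots. If $S^2+y^4\Psi$ is SOS, then $\Psi\ge0$ on $\mathbb R^2$.*

*Proof* Write $S^2+y^4\Psi=\sum s_j^2$, so that $\deg s_j\le3$. Each $s_j(x,0)$ vanishes at the roots of $\varphi$, and hence is a constant multiple of $\varphi$. After an orthogonal transformation, $s_1(x,0)=\varphi$, and $s_j=yt_j$ with $\deg t_j\le2$ for $j\ge2$. Then

$$(S-s_1)(S+s_1)=y^2\Big(\sum t_j^2-y^2\Psi\Big).$$

Since $y$ does not divide $S+s_1$, we get $S-s_1=y^2\ell$ with $\deg\ell\le1$, and

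$$\ell\,(S+s_1)=\sum t_j^2-y^2\Psi.\tag{3.1}$$

Setting $y=0$ shows that each $t_j(x,0)$ vanishes at the three roots of $\varphi$. So $t_j=y\ell_j$ for some polynomial $\ell_j$. Now (3.1) shows that $y^2$ divides $\ell$. Hence $\ell=0$ and $\Psi=\sum\ell_j^2$. □

**Theorem 3.2** *There are nonnegative sextics $F_1,F_2,F_3\in\mathbb R[x,y]$, each with a real zero and none of them SOS, with the following properties.*

(i) *For $\nu=1,2$,*

$$F_\nu=|q(z)|^2-c|z|^{2\nu}+2\operatorname{Re}\sum_{j=0}^{\nu-1}u_j(z)\bar z^j,\tag{3.2}$$

*where $c>0$ and $q,u_j\in\mathbb C[z]$ depend on $\nu$, and $\deg q=3$. For $\nu=1$, $\deg u_0=5$. For $\nu=2$, $\deg u_0=4$ and $\deg u_1\le3$.*

(ii) *$F_3$ has bidegree $(4,4)$ and inertia $(2,3)$, and $F_3(0)=0$.*

*Proof* **The sextic $F_1$.** Put

$$\varphi(z)=z^3-450z+1048,\qquad q(z)=z^3+\tfrac32z^2-564z,$$
$$c=197982,\qquad u_0=\tfrac12(\varphi^2-q^2+cz^2).\tag{3.3}$$

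The leading term of $u_0$ is $-\frac32z^5$. Since $\varphi(0)>0>\varphi(10)$, the cubic $\varphi$ has three distinct real roots. Define $F_1$ by (3.2). Then

$$\begin{aligned}F_1&=(\operatorname{Re}\varphi(z))^2-(\operatorname{Im}\varphi(z))^2+2(\operatorname{Im}q(z))^2-2cy^2\\&=(\varphi(x)-3xy^2)^2+y^2\big[2(q'(x)-y^2)^2-(\varphi'(x)-y^2)^2-2c\big].\end{aligned}$$

The constants were chosen so that

$$2q'(x)^2-\varphi'(x)^2-2c=9x^4+36x^3-4050x^2-6768x+37728=(9x+36)\varphi(x).$$

Consequently

$$F_1=\varphi(x)^2+(3x+36)\varphi(x)y^2+(3x^2-12x+1356)y^4+y^6.\tag{3.4}$$

Completing the square gives

$$F_1=\big(\varphi(x)+(\tfrac32x+18)y^2\big)^2+y^4\big(y^2+\tfrac34(x-44)^2-420\big).\tag{3.5}$$

For $x\ge20$ we have $\varphi(x)\ge\varphi(20)=48$, so every term of (3.4) is nonnegative. For $x\le20$ we have $\frac34(x-44)^2\ge432$, so both terms of (3.5) are nonnegative. Thus $F_1\ge0$, and it vanishes at the roots of $\varphi$. The last factor in (3.5) is negative at $(44,0)$, so $F_1$ is not SOS by Lemma 3.1.

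**The sextic $F_2$.** Put $F_2=S^2+y^4\Psi$, where

$$S=x^3-28x+48+\tfrac32xy^2,\qquad\Psi=y^2+\tfrac34x^2-1 .$$

Here $S(x,0)=(x-2)(x-4)(x+6)$ and $\Psi(0,0)<0$. So $F_2$ has real zeros and is not SOS. Wherever $\Psi<0$, we have $|x|<6/5$ and $|y|<1$, which give $S>10$ and $y^4\Psi\ge-1$. Hence $F_2\ge0$.

Expanding,

$$F_2=|z|^6-(56x^4+84x^2y^2+y^4)+96x^3+144xy^2+(48-28x)^2 .$$

The coefficient of $z^2\bar z^2$ is $-255/8$, and that of $z^4$ is $27/16$. Apart from $z^2\bar z^2$, every monomial $z^a\bar z^b$ with $a+b\le4$ has $\min(a,b)\le1$. This gives (3.2) with $q=z^3$, $c=255/8$ and the stated degrees.

**The sextic $F_3$.** For $\eta>0$ and $0<\delta<1$, put

$$h=\eta\big(z^3-z-iy(3z^2-1)\big)+y(z^2+1),\qquad s=\eta x(|z|^2-1)+y(|z|^2+1),$$
$$F_3=|h|^2+5y^4-\delta s^2 .$$

The bidegrees of $h$ and $s$ are $(3,1)$ and $(2,2)$. So $F_3$ has bidegree $(4,4)$, and clearly $F_3(0)=0$. At $\eta=\delta=0$ it becomes

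$$y^2|z^2+1|^2+5y^4=\tfrac18\Big(5|z-z^3|^2+\big|\tfrac{1+z^4}2-4z^2\big|^2-|z+z^3|^2-5|z^2|^2-\big|\tfrac{1-z^4}2\big|^2\Big).$$

The five polynomials on the right are linearly independent. So the associated $5\times5$ matrix is nonsingular with inertia $(2,3)$, and this remains true for all small $\eta,\delta$. Fix such an $\eta>0$.

Let $A=2(y-\eta x)$, $B=2(x+\eta y)$ and

$$T=\eta(x^3-x+3xy^2)+y(x^2-y^2+1).$$

Then $h=T+iy^2B$ and $s=T+y^2A$. Hence on each bounded set, $s^2$ is at most a constant times $|h|^2+5y^4$. The same holds for large $|z|$, because the cubic part $z^2(\eta x+y-2i\eta y)$ of $h$ vanishes only at the origin. Therefore $F_3\ge0$ for small $\delta$.

Finally, with $\delta'=\delta/(1-\delta)$,

$$F_3=(1-\delta)(T-\delta'y^2A)^2+y^4(B^2+5-\delta'A^2).$$

We have $T(x,0)=\eta(x^3-x)$, and the last factor is negative far out on the line $B=0$. By Lemma 3.1, $F_3$ is not SOS. □

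## 4 Inexactness in higher degree

Let $\Omega\subset\mathbb C$ be an open disc, and let $U$ be a finite-dimensional space of real semialgebraic functions on $\Omega$. Write $\sum U^2$ for the cone of sums of squares of elements of $U$, and define

$$r^*_U=\sup\Big\{\gamma:\ (f-\gamma g)|_\Omega\in\sum U^2\Big\},$$

with $\sup\emptyset=-\infty$. The choice $U=\mathbb R[x,y]_m$ gives $r^*_{\rm sos}$. We say that $U$ *fails* on $(p_1,\dots,p_k)$ if all global minimizers of $r$ lie in $\Omega$ and yet $r^*_U<r^*$.

Semialgebraic functions are real analytic on a dense open subset of $\Omega$ [1]. We fix a point $z_0\in\Omega$ near which all elements of $U$ are analytic. Part (ii) of the next lemma is a version of the rescaling argument in [4,14].

**Lemma 4.1**

(i) *The cone $\sum U^2$ is closed under pointwise limits of sequences.*

(ii) *Let $\sigma_n\in\sum U^2$ and $\varepsilon_n\downarrow0$. If $\sigma_n(z_0+\varepsilon_n\zeta)$ converges pointwise on $|\zeta|<1$ to a polynomial $F$, then $F$ is SOS.*

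*Proof* We start with an observation. Let $b_n$ be $\mathbb R^N$-valued functions converging pointwise to a function $b$ with linearly independent entries. Suppose that $b_n^TW_nb_n\to F$ pointwise, where $W_n\succeq0$. Choose points $\xi_1,\dots,\xi_N$ such that the $b(\xi_j)$ span $\mathbb R^N$. The matrices $M_n=\sum_jb_n(\xi_j)b_n(\xi_j)^T$ have a positive definite limit, and $\operatorname{tr}(W_nM_n)$ is bounded. So $W_n$ is bounded, and a subsequence gives $F=b^TWb$ with $W\succeq0$.

For (i), take $b_n=b$ to be a basis of $U$.

For (ii), filter the germs at $z_0$ of elements of $U$ by their order of vanishing. Lifting bases of the successive quotients gives a basis $\beta_1,\dots,\beta_N$ of these germs whose lowest-order Taylor forms are linearly independent. Let $o_j$ be the order of $\beta_j$. Then $\varepsilon_n^{-o_j}\beta_j(z_0+\varepsilon_n\zeta)$ converges to the lowest-order form of $\beta_j$, which is a polynomial. Apply the observation to these rescaled functions. □

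The next lemma lets us work with polynomials that are not monic.

**Lemma 4.2** *Fix a norm. Let $\tilde f=\sum|a_j|^2$ be formed from at most $k$ polynomials $a_j\in\mathbb C[z]$ whose largest degree is $m$, and let $\tilde r=\min\tilde f/g$. Assume that all minimizers lie in $\Omega$ and that $\tilde f-\tilde rg\notin\sum U^2$. Then some monic $k$-tuple has numerator $f$ equal to a positive multiple of $\tilde f$, and $U$ fails on a neighborhood of any such tuple.*

*Proof* Pad $(a_j)$ with zeros to length $k$. Apply a unitary matrix that takes the vector of coefficients of $z^m$ to a multiple of $(1,\dots,1)$, and divide by that multiple. This gives a tuple of the required kind.

Let $p$ be any such tuple. Its minimizers lie in $\Omega$, and $f-r^*g\notin\sum U^2$. For tuples near $p$, we have $r(z)\to\infty$ uniformly as $|z|\to\infty$. So $r^*$ is continuous at $p$, and the minimizers of nearby tuples also lie in $\Omega$.

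If the conclusion were false, there would be tuples $p^{(n)}\to p$ with $r^*_U(p^{(n)})=r^*(p^{(n)})$. We could then choose $\gamma_n\to r^*(p)$ with $f^{(n)}-\gamma_ng\in\sum U^2$. This contradicts Lemma 4.1(i). □

We now prove the main theorem.

**Theorem 4.3** *Assume that $m\ge5$ and $k\ge2$, or that $m=4$ and $k\ge3$. For every norm, every open disc $\Omega$ and every finite-dimensional space $U$ of real semialgebraic functions on $\Omega$, the space $U$ fails on a nonempty open set of monic $k$-tuples of degree $m$.*

*Proof* Let $\nu=1$ if $m\ge5$, and $\nu=2$ if $m=4$. Then $\nu+1\le k$. We construct data for which $f-r^*g$, magnified around $z_0$, approaches $F_\nu$.

*Step 1: The data.* Put $w=z-z_0$. The Gram–Schmidt process applied to $w^{m-1},w^{m-2},\dots,1$ gives an orthonormal basis of the form $w^je_j(w)$, with polynomials $e_j$ satisfying $e_j(0)>0$. Thus

$$g=\sum_{j=0}^{m-1}|w^je_j(w)|^2 .$$

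Let $F$ be the positive multiple of $F_\nu$ for which the constant $c$ in (3.2) equals $e_\nu(0)^2$. We keep the notation $q,u_j$ for the rescaled polynomials. Put $\theta(w)=1$ if $m\le5$, and $\theta(w)=1+w^{m-3}$ if $m\ge6$. For $0<\varepsilon<1$, write $\zeta=w/\varepsilon$ and define

$$a_j=w^je_j(w)+\frac{\varepsilon^{2\nu-j}}{e_j(0)}u_j(\zeta)\quad(0\le j<\nu),\qquad a_\nu=\varepsilon^\nu q(\zeta)\theta(w).$$

These polynomials have degree at most $m$. Degree $m$ is reached by $a_0$ if $m\le5$, and by $a_1$ if $m\ge6$.

Let $f_\varepsilon=\sum_{j\le\nu}|a_j|^2$ and $G_\varepsilon=\varepsilon^{-2\nu}(f_\varepsilon-g)$. Expanding gives

$$\begin{aligned}G_\varepsilon={}&|q(\zeta)\theta(w)|^2-|\zeta|^{2\nu}\sum_{j\ge\nu}|w^{j-\nu}e_j(w)|^2\\&+2\operatorname{Re}\sum_{j<\nu}u_j(\zeta)\bar\zeta^j\,\frac{\overline{e_j(w)}}{e_j(0)}+\sum_{j<\nu}\varepsilon^{2\nu-2j}\frac{|u_j(\zeta)|^2}{e_j(0)^2}.\end{aligned}\tag{4.1}$$

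Hence, as a function of $\zeta$, $G_\varepsilon$ converges to $F$ uniformly on compact sets as $\varepsilon\to0$.

*Step 2: There are no distant minimizers.* We claim that there is an $R$ such that, for all small $\varepsilon$,

$$G_\varepsilon\ge g\qquad\text{whenever }|\zeta|\ge R.\tag{4.2}$$

Below, $\kappa$ and $C$ denote positive constants independent of $\varepsilon$ and $z$.

Suppose first that $|w|\le\frac12$. Then $g$ and the $e_j$ are bounded, and $|\theta|\ge\frac12$. Since $\deg u_j+j\le5$ and $2\nu\le4$, dropping the last sum in (4.1) gives

$$G_\varepsilon\ge\tfrac14|q(\zeta)|^2-C|\zeta|^5\qquad(|\zeta|\ge1).$$

As $q$ is cubic, (4.2) holds in this region for large $R$.

Suppose next that $|w|\ge\frac12$. Then $g\le C|w|^{2m-2}$. Also $|\zeta|\ge1/(2\varepsilon)$, so $q(\zeta)$ and $u_0(\zeta)$ are comparable to their leading terms for small $\varepsilon$. We use one of three estimates.

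- If $m=4$, then $|a_2|\ge\kappa\varepsilon^{-1}|w|^3$.
- If $m=5$, or if $m\ge6$ and $|w|\le2$, then $|a_0|\ge\kappa\varepsilon^{-3}|w|^5-C|w|^{m-1}$.
- If $m\ge6$ and $|w|\ge2$, then $|a_1|\ge\kappa\varepsilon^{-2}|w|^m$.

In each case $f_\varepsilon/g\to\infty$ uniformly as $\varepsilon\to0$. So $f_\varepsilon\ge2g$ for small $\varepsilon$, which proves (4.2).

*Step 3: The limit.* Enlarge $R$ so that $F$ has a zero in $|\zeta|<R$. On $|\zeta|\le R$, the quotient $G_\varepsilon/g$ converges uniformly to $F/g(z_0)$, whose minimum is zero. Elsewhere the quotient is at least one, by (4.2). Thus $\mu_\varepsilon=\min G_\varepsilon/g$ tends to zero.

It follows that $r_\varepsilon:=\min f_\varepsilon/g=1+\varepsilon^{2\nu}\mu_\varepsilon$. For small $\varepsilon$, all minimizers satisfy $|z-z_0|\le R\varepsilon$ and lie in $\Omega$. Moreover,

$$\varepsilon^{-2\nu}(f_\varepsilon-r_\varepsilon g)(z_0+\varepsilon\zeta)=G_\varepsilon-\mu_\varepsilon g\longrightarrow F(\zeta).$$

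Since $F$ is not SOS, Lemma 4.1(ii) shows that $f_\varepsilon-r_\varepsilon g\notin\sum U^2$ for all small $\varepsilon$. Lemma 4.2 completes the proof. □

*Example 4.4* Take the coefficient norm, $m=5$ and $U=\mathbb R[x,y]_5$. We may choose $z_0=0$, and then every $e_j$ equals one. With $q,u_0,c$ from (3.3), the construction gives

$$a_0=1+\varepsilon^2u_0(z/\varepsilon)/c,\qquad a_1=\varepsilon q(z/\varepsilon)/\sqrt c.$$

Normalizing $a_0\pm a_1$ gives the real monic quintics

$$p_\pm(z)=-\tfrac23\Big(\varepsilon^5u_0(z/\varepsilon)\pm\sqrt c\,\varepsilon^4q(z/\varepsilon)+c\,\varepsilon^3\Big).$$

For all sufficiently small $\varepsilon>0$, this pair has $r^*_{\rm sos}<r^*$. Both polynomials tend to $z^5$ as $\varepsilon\to0$. So neither real coefficients nor a small value of $r^*$ guarantees exactness.

For two quartics, we obtain failure by choosing the norm as well.

**Theorem 4.5** *Let $m=4$ and $k=2$. For every $\Omega$ and $U$ as in Theorem 4.3, there is a norm for which $U$ fails on a nonempty open set of pairs.*

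*Proof* For small $\varepsilon>0$, the polynomial $F_3(\zeta)+\varepsilon|\zeta|^8$ has inertia $(2,3)$. The last diagonal entry of its matrix is $\varepsilon$, so the Schur complement of this entry has inertia $(1,3)$. Hence there are a quartic $a$ and a basis $d_0,\dots,d_3$ of the polynomials of degree at most three with

$$F_3+\varepsilon|\zeta|^8=|a|^2+|d_0|^2-\sum_{j=1}^3|d_j|^2=\big(|a|^2+|\sqrt2\,d_0|^2\big)-\sum_{j=0}^3|d_j|^2 .$$

Substitute $\zeta=(z-z_0)/\varepsilon$, and take the norm for which the resulting $d_j$ are orthonormal. Write the right side as $f_\varepsilon-g_\varepsilon$. It is nonnegative and vanishes only at $z_0$. So $\min f_\varepsilon/g_\varepsilon=1$, with $z_0$ the only minimizer.

Since $(f_\varepsilon-g_\varepsilon)(z_0+\varepsilon\zeta)\to F_3(\zeta)$, Lemma 4.1(ii) gives $f_\varepsilon-g_\varepsilon\notin\sum U^2$ for small $\varepsilon$. Fix such an $\varepsilon$ and apply Lemma 4.2. □

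Theorems 2.1, 4.3 and 4.5 establish the table in Sect. 1.

### 4.1 What if a stronger relaxation is used?

A *spectrahedral shadow* is an affine image of the solution set of a linear matrix inequality. Fix $k$, $m$ and the norm, and consider the following relaxations.

(a) *A fixed multiplier.* For a fixed nonzero polynomial $\mu\ge0$, maximize $\gamma$ such that $\mu(f-\gamma g)$ is SOS.

(b) *The big ball relaxation* [12, Sect. 2.1] *of fixed order $N$.* Maximize $\gamma$ such that
$$f-\gamma g=\sigma_0+\sigma_1(\rho^2-|z|^2),$$
where $\sigma_0,\sigma_1$ are SOS of degree at most $2N$. The radius $\rho$ may depend on the data, subject to a fixed bound $\rho\ge\rho_0>0$.

(c) *Lasserre's relaxation of* (1.1) *of fixed order $N$.* Maximize $\gamma$ such that $\sum\|\Delta_l\|^2-\gamma$ is congruent, modulo the constraints, to an SOS of degree at most $2N$. The variables are the real and imaginary parts of $z$ and of the coefficients of the $\Delta_l$.

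(d) *A general moment relaxation.* Minimize $\operatorname{tr}(H_fY)$ over $Y\in K$. Here $K$ is any spectrahedral shadow of Hermitian matrices, independent of $p_1,\dots,p_k$, that contains $v(z)v(z)^*/g(z)$ for all $z$ in some open disc.

**Corollary 4.6** *Assume that $m\ge5$ and $k\ge2$, or that $m=4$ and $k\ge3$. Then each relaxation of type* (a)–(d) *has optimal value strictly below $r^*$ on a nonempty open set of data.*

*Proof* By Theorem 4.3, it suffices to bound the optimal value above by $r^*_U$, for some $\Omega$ and $U$ independent of the data.

(a) Take a disc on which $\mu>0$, and $U=\mu^{-1/2}\mathbb R[x,y]_{m+\deg\mu}$.

(b) Take the disc $|z|<\rho_0$, and put $\pi_0=\rho_0^2-|z|^2$. Since $\rho^2-|z|^2$ is $\pi_0$ plus a nonnegative constant, we can use $U=\mathbb R[x,y]_N+\sqrt{\pi_0}\,\mathbb R[x,y]_N$.

(c) Substitute (1.2) into a certificate. The constraints vanish, the objective becomes $f/g$, and every variable becomes an element of $g^{-1}\mathbb R[x,y]_{2m-1}$. So we can use $U=g^{1/2-N}\mathbb R[x,y]_{(2m-1)N}$ on any disc.

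(d) We follow the factorization argument of [4,5]. Write $K=\{L(t):M(t)\succeq0\}$, with $L$ and $M$ affine and $M(t)$ real symmetric. Restrict $t$ to the affine hull of the feasible set and remove the common kernel of the matrices $M(t)$. We may then assume that $M(t)\succ0$ for some $t$ [13].

Choose a semialgebraic map $t(z)$ on the given disc with $M(t(z))\succeq0$ and $L(t(z))=v(z)v(z)^*/g(z)$. Let $U$ be spanned by the entries of $\sqrt{g(z)}\,M(t(z))^{1/2}$, which are semialgebraic.

If the optimal value $\gamma$ is $-\infty$, there is nothing to prove. Otherwise, semidefinite duality gives $W\succeq0$ with $\operatorname{tr}(H_fL(t))-\gamma=\operatorname{tr}(WM(t))$ for all $t$. Therefore

$$f-\gamma g=\big\|W^{1/2}\sqrt g\,M(t(z))^{1/2}\big\|_{\rm Frob}^2\in\sum U^2,$$

and $\gamma\le r^*_U$. □

*Remark 4.7* By [12, Remark 2.7], the big ball hierarchy terminates on each instance with finitely many minimizers, once the ball is large enough. Corollary 4.6 shows that the required order is unbounded over pairs of quintics. The corollary does not cover multipliers chosen from the data, or relaxations that impose $\nabla r=0$.

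Hildebrand [7] gave semidefinite representations for nonnegative polynomials of degree at most three on the sphere $S^2\subset\mathbb R^3$. His degree bound is sharp.

**Corollary 4.8** *The cone of polynomial functions of degree at most $d$ that are nonnegative on $S^2$ is a spectrahedral shadow if and only if $d\le3$.*

*Proof* By [7, Lemma 2.2], stereographic projection and the map $H\mapsto v(z)^*Hv(z)/(1+|z|^2)^d$ identify this cone with the cone $\mathcal P_d$ of Hermitian matrices of size $d+1$ satisfying $v(z)^*Hv(z)\ge0$ for all $z$. The case $d\le3$ is [7, Corollary 3.4].

Let $m=d\ge4$ and $k=3$, with any norm. If $\mathcal P_d$ were a spectrahedral shadow, then so would be its dual cone $\mathcal P_d^*$ and the slice

$$K=\{Y\in\mathcal P_d^*:\operatorname{tr}(H_gY)=1\}.$$

This slice contains every $v(z)v(z)^*/g(z)$. Since $H_f-r^*H_g\in\mathcal P_d$, relaxation (d) would have value $r^*$ for all data, contrary to Corollary 4.6. □

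The negative part can also be obtained by applying [4, Theorem 2] to our sextic $F_2$.

## 5 Conclusions and future work

The SOS relaxation of the nearest GCD problem is exact for all data and all Hermitian norms precisely when $m\le3$. From degree five on, and from degree four on for at least three polynomials, it fails on an open set for every such norm. In these cases no fixed finite-dimensional space of semialgebraic functions supplies squares that certify the optimum for all data.

We have not decided whether (1.3) is always exact for two quartics with the coefficient norm. Theorem 4.5 shows that a proof of exactness would have to use that particular norm, and not only the bound on the number of positive eigenvalues. Also, our arguments pass to a limit and do not estimate the gap $r^*-r^*_{\rm sos}$. It would be useful to know how fast the relaxation order needed in Example 4.4 grows as $\varepsilon\to0$.

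## References

1. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer, Berlin (1998)
2. Cifuentes, D.: A convex relaxation to compute the nearest structured rank deficient matrix. arXiv:1904.09661
3. Eckert, K., Schliemann, J., Bruß, D., Lewenstein, M.: Quantum correlations in systems of indistinguishable particles. Ann. Phys. **299**, 88–127 (2002)
4. Fawzi, H.: The set of separable states has no finite semidefinite representation except in dimension $3\times2$. arXiv:1905.02575
5. Gouveia, J., Parrilo, P., Thomas, R.: Lifts of convex sets and cone factorizations. Math. Oper. Res. **38**, 248–264 (2013)
6. Hilbert, D.: Über die Darstellung definiter Formen als Summe von Formenquadraten. Math. Ann. **32**, 342–350 (1888)
7. Hildebrand, R.: Semi-definite representations for sets of cubics on the 2-sphere. arXiv:2103.13270
8. Jibetean, D., de Klerk, E.: Global optimization of rational functions: a semidefinite programming approach. Math. Program. **106**, 93–109 (2006)
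9. Karmarkar, N., Lakshman, Y.: On approximate GCDs of univariate polynomials. J. Symbolic Comput. **26**, 653–666 (1998)
10. Lasserre, J.: Global optimization with polynomials and the problem of moments. SIAM J. Optim. **11**, 796–817 (2001)
11. Li, B., Nie, J., Zhi, L.: Approximate GCDs of polynomials and sparse SOS relaxations. Theoret. Comput. Sci. **409**, 200–210 (2008)
12. Nie, J., Demmel, J., Gu, M.: Global minimization of rational functions and the nearest GCDs. J. Glob. Optim. **40**, 697–718 (2008)
13. Ramana, M., Goldman, A.: Some geometric results in semidefinite programming. J. Glob. Optim. **7**, 33–50 (1995)
14. Scheiderer, C.: Spectrahedral shadows. SIAM J. Appl. Algebra Geom. **2**, 26–44 (2018)
15. Stengle, G.: Integral solution of Hilbert's seventeenth problem. Math. Ann. **246**, 33–39 (1979)
16. Tura, J., Augusiak, R., Hyllus, P., Kuś, M., Samsonowicz, J., Lewenstein, M.: Four-qubit entangled symmetric states with positive partial transpositions. Phys. Rev. A **85**, 060302 (2012)
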